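# Heavy traffic limit theorems and a condensation transition for fair queueing with Poisson ON/OFF long-range dependent sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server is fed by $N$ i.i.d. Poisson ON/OFF sources. The ON-periods have a regularly varying tail of index $-\alpha$ with $1<\alpha<2$, the OFF-periods have a lighter tail, and the packet sizes have finite variance. In heavy traffic and under fast growth of $N$, the total workload is known to converge to a reflecting fractional Brownian motion (FBM) with Hurst parameter $H=(3-\alpha)/2$. We ask which sources own this work when the server is shared equally among the backlogged sources. When the workload is of order $N$, we prove that the empirical distribution of the backlogs converges, uniformly on compact time intervals, to a single-source equilibrium law determined by the current workload. If the ON-periods have a finite moment of order $3/2$, all work above a critical level condenses on a vanishing fraction of the sources. Otherwise no work does. On this scale, condensation therefore occurs for $H<3/4$ and not for $H>3/4$. Under further growth restrictions on $N$ and a fifth moment for the packet sizes, we also show that the largest backlog, suitably scaled, converges to a nonlinear fractional integral of the excess of the reflecting FBM over a threshold.

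## 1. Introduction

A Poisson ON/OFF source alternates between silence and periods in which it emits packets at Poisson epochs. Its traffic is random in two ways: through the lengths of the periods, and through the epochs and sizes of the packets. Dai [7] proved heavy traffic limit theorems for a first-in first-out (FIFO) queue fed by many such sources, building on Taqqu *et al.* [18] and Mikosch *et al.* [14]. In the FBM regime of [7] the packet-level randomness disappears from the limit, which is the same as for fluid sources.

The total workload is the same under every work-conserving discipline, but its division among the sources is not. We study this division under fair queueing, that is, generalized processor sharing (GPS) with equal weights (Demers *et al.* [9], Parekh and Gallager [16]). Here the packet-level randomness reappears, and its interplay with the long ON-periods produces a phase transition.

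We first treat the case in which the workload is of order $N$. We show that each source then behaves as if it had a private server, whose speed is adjusted so that the mean backlog equals the workload per source. The speed cannot fall below the peak rate $\lambda$ of a source. At speed $\lambda$, a source that has been ON for time $a$ holds a backlog of order $\sqrt a$. If this has finite mean, the private queues can store only a bounded amount of work per source, and the surplus condenses on a few sources. Our second theorem, under the extra assumptions of Section 3.2, gives the limit of the largest backlog and of the number of backlogs of that order. It also covers a range of regimes in which the workload is much larger than $N$.

Earlier work on GPS includes heavy traffic limits for a fixed number of classes (Ramanan and Reiman [17]) and tail asymptotics for a fixed number of classes with heavy-tailed input (Borst *et al.* [4], Dębicki *et al.* [8]). Kortebi *et al.* [12] evaluate the number of active flows in a fair scheduler. Gromoll [10] proves a measure-valued state space collapse for processor sharing among jobs, with a lifting map that is linear in the workload. Condensation is well known for closed networks and particle systems with product-form stationary laws (Malyshev and Yakovlev [13], Chleboun and Grosskinsky [6]), but no product form is available here. We know of no earlier limit theorem for the individual backlogs under fair queueing in the many-source FBM regime.

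Several ideas in the proofs come from elsewhere. The square-root backlog of one ON/OFF source served at its peak rate was analyzed, with Gaussian noise, by Zwart *et al.* [19]. Deriving state space collapse from local fluid limits is the approach of Bramson [5]. We classify those limits by a sliding argument in the spirit of Berestycki and Nirenberg [3]. Our comparison with test functions follows the idea of Barles and Souganidis [2] for monotone schemes.

We write $\|f\|_T=\sup_{0\le t\le T}|f(t)|$, and u.o.c. means uniformly on compact sets. The symbol $\Rightarrow$ denotes weak convergence in the Skorohod topology, and $x_R\asymp y_R$ means that the ratio is bounded away from $0$ and $\infty$. A term is $o_P(1)$ if it tends to zero in probability.

Section 2 describes the model, Section 3 states the theorems, and Section 4 proves them.

## 2. Queueing model formulation

The sources $n=1,\dots,N$ are i.i.d. Source $n$ is governed by a stationary alternating renewal process $W_n(t)\in\{0,1\}$, $t\in\mathbb R$, with independent ON- and OFF-periods. Their distributions $F_1$ and $F_2$ have densities and means $\mu_1$ and $\mu_2$. We assume that
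$$\bar F_1(x)\sim x^{-\alpha}L(x),\qquad 1<\alpha<2, \tag{2.1}$$
with $L$ slowly varying. We also assume that $F_2$ has either finite variance or a regularly varying tail of index $-\alpha_2$ with $\alpha<\alpha_2<2$. Put
$$\gamma=\frac{\mu_1}{\mu_1+\mu_2},\qquad \beta=\alpha-1,\qquad H=\frac{3-\alpha}{2}.$$
Let $a_n(t)$ be the age of the current ON-period, with $a_n(t)=0$ if the source is OFF. Then
$$p(x)\equiv P\{a_n(t)>x\}=\frac1{\mu_1+\mu_2}\int_x^\infty\bar F_1(y)\,dy\sim\frac{x^{-\beta}L(x)}{\beta(\mu_1+\mu_2)}. \tag{2.2}$$

While ON, a source emits packets at Poisson rate $\lambda$. The packet sizes are independent of everything else and are i.i.d. copies of a variable $v>0$ with $Ev=1$ and $\sigma^2\equiv\lambda Ev^2<\infty$. Let $J_n(s,t)$ be the work sent by source $n$ in $(s,t]$, and let $O_n(s,t)$ be its OFF time in that interval. Given $W_n$,
$$M_n(s,t)=J_n(s,t)-\lambda(t-s)+\lambda O_n(s,t) \tag{2.3}$$
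is the increment of a centered compound Poisson process that runs during ON time only. We drop the index $n$ for a generic source.

The system is empty at time $0$, and the server has speed $\mu^R$, where $R$ is a scaling parameter. Let $q_n(t)$ be the unfinished work, or backlog, of source $n$. Put
$$Z(t)=\sum_nq_n(t),\qquad K(t)=\#\{n:q_n(t)>0\}.$$
Under fair queueing each positive backlog is drained at rate $\mu^R/K(t)$. Introduce the virtual time of [16],
$$V(t)=\int_0^t\frac{\mu^R}{K(s)\vee1}\,ds .$$
Then $q_n$ is the reflection at zero of $J_n(0,\cdot)-V(\cdot)$, that is,
$$q_n(t)=\sup_{0\le s\le t}\,[J_n(s,t)-V(t)+V(s)]. \tag{2.4}$$

## 3. Heavy traffic limit theorems

Let $N=N(R)$ and $d_R=(NR^{3-\alpha}L(R))^{1/2}$. Unless stated otherwise, limits are taken as $R\to\infty$.

**Condition 3.1 (heavy traffic condition).** For some $\theta>0$,
$$NR\bar F_1(R)\to\infty,\qquad \mu^R=N\lambda\gamma+\theta d_R/R .$$

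We use two known results. By the proof of Theorem 1 in [18], there is a constant $\sigma_0>0$ such that
$$\operatorname{Var}O(0,x)\sim\sigma_0^2x^{3-\alpha}L(x)\quad\text{as }x\to\infty. \tag{3.1}$$
By Theorem 3.2 of [7], Condition 3.1 implies
$$\tilde Z^R(\cdot)\equiv Z(R\,\cdot)/d_R\Rightarrow\tilde Q_H(\cdot), \tag{3.2}$$
where $\tilde Q_H$ is the reflection at zero of $\lambda\sigma_0B_H(t)-\theta t$ and $B_H$ is a standard FBM.

### 3.1 Single-source equilibrium as the limit

Let $\Pi_c$ and $m(c)$ be the law and the mean of
$$\sup_{x\ge0}\,[J(-x,0)-cx],$$
the stationary backlog of one source with a private server of speed $c$. Put $\Pi_\infty=\delta_0$, $m(\infty)=0$ and $m_*=m(\lambda)\in(0,\infty]$. By Lemma 4.1 below,
$$\chi(z)=\min\{c\in[\lambda,\infty]:m(c)\le z\}$$
is a continuous map from $[0,\infty)$ to $[\lambda,\infty]$, and $m(\chi(z))=z\wedge m_*$. Define
$$z^R(t)=\frac{Z(Rt)}N,\qquad \Xi^R(t)=\frac1N\sum_n\delta_{q_n(Rt)},$$
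and let $\operatorname{dist}$ be the Prohorov metric.

**Theorem 3.1.** *Assume Condition 3.1 and $N/d_R\to\kappa\in(0,\infty)$, so that $z^R\Rightarrow\tilde Q_H/\kappa$. For each $T>0$, in probability,*
$$\sup_{t\le T}\operatorname{dist}\big(\Xi^R(t),\Pi_{\chi(z^R(t))}\big)\to0, \tag{3.3}$$
$$\sup_{t\le T}\Big|\frac{K(Rt)}N-\frac{\lambda\gamma}{\chi(z^R(t))}\Big|\to0. \tag{3.4}$$
*Moreover, for each $\epsilon>0$,*
$$\lim_{y\to\infty}\limsup_{R\to\infty}P\Big\{\sup_{t\le T}\Big|\frac1N\sum_n(q_n(Rt)-y)^+-(z^R(t)-m_*)^+\Big|>\epsilon\Big\}=0. \tag{3.5}$$
*The critical level $m_*$ is finite if and only if $\int x^{3/2}dF_1(x)<\infty$. In particular, it is finite for $H<3/4$ and infinite for $H>3/4$.*

**Remark 3.1.** Suppose that $m_*<\infty$. Then $\tilde Q_H(t)>\kappa m_*$ with positive probability for each $t>0$. Above this level, further work changes neither the law $\Pi_\lambda$ of a typical backlog nor the fraction $\gamma$ of backlogged sources. By (3.5), it goes entirely to sources with diverging backlogs.

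This does not happen under FIFO. If $\lambda\gamma\ell>\|z^R\|_T+1$ for a fixed $\ell$, Lemma 4.2 shows that, up to an event of vanishing probability, the work received in the last $\ell$ time units always exceeds the workload. The FIFO backlog of source $n$ at time $t$ is then at most $J_n(t-\ell,t)$.

### 3.2 Nonlinear fractional integral as the limit

Put $k_R=Np(R)$, the mean number of sources that stay ON throughout $[0,R]$, and put $b_R=d_R/k_R$. By (2.2) and Condition 3.1,
$$k_R\to\infty,\qquad b_R\asymp R/\sqrt{k_R}=o(R),\qquad b_Rd_R\asymp R^2. \tag{3.6}$$
The scaled lag of the virtual time behind the peak rate is
$$u^R(t)=b_R^{-1}\sup_{0\le s\le Rt}[\lambda(Rt-s)-V(Rt)+V(s)].$$

Let $\mathcal C$ be the set of continuous functions $u:\mathbb R\to[0,\infty)$ that vanish on $(-\infty,0]$, with the u.o.c. topology. Let $\nu(da)=\beta a^{-1-\beta}da$ on $(0,\infty)$, and define
$$\Delta u(t,a)=u(t)-\min_{t-a\le s\le t}u(s),\qquad \mathcal Au(t)=\int_0^\infty\Delta u(t,a)\,\nu(da).$$
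For nondecreasing Lipschitz $u$ we have $\mathcal Au(t)=\int_0^t(t-s)^{-\beta}u'(s)\,ds$, a multiple of the Caputo derivative of order $\beta=2-2H$. In general $\mathcal A$ is nonlinear. Lemma 4.6 shows that there is a unique continuous map $\Psi:\mathcal C\to\mathcal C$ with $\Psi\mathcal Au=u$ for all locally Lipschitz $u\in\mathcal C$. We call $\Psi$ the nonlinear fractional integral.

**Condition 3.2 (growth condition).** One of the following holds.

(a) $m_*<\infty$ and $N/d_R\to\kappa\in[0,\infty)$. In this case put $z_*=\kappa m_*$.

(b) $m_*=\infty$ and $N\,E\sqrt{a(0)\wedge R}=o(d_R)$. In this case put $z_*=0$.

**Theorem 3.2.** *Under Conditions 3.1 and 3.2,*
$$(\tilde Z^R,u^R)\Rightarrow(\tilde Q_H,U),\qquad U=\Psi\big((\tilde Q_H-z_*)^+\big), \tag{3.7}$$
*and $U(t)>0$ exactly when $\tilde Q_H(t)>z_*$. Suppose in addition that*
$$Ev^5<\infty,\qquad N\bar F_1(R)\log R\to0. \tag{3.8}$$
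*Then, jointly with (3.7),*
$$\frac1{b_R}\max_nq_n(R\,\cdot)\Rightarrow U(\cdot),\qquad \frac1{k_R}\sum_n\psi\Big(\frac{q_n(R\,\cdot)}{b_R}\Big)\Rightarrow\int_0^\infty\psi(\Delta U(\cdot,a))\,\nu(da) \tag{3.9}$$
*for every bounded nondecreasing Lipschitz function $\psi$ on $[0,\infty)$ that vanishes near $0$.*

**Remark 3.2.** If $H<3/4$, the regime of Theorem 3.1 satisfies Condition 3.2 and the second part of (3.8). In that regime
$$k_R=N^{2-1/H+o(1)},\qquad b_R=N^{1/H-1+o(1)}.$$
For any $\alpha$, the same two requirements hold, with $z_*=0$, if $N=R^{\rho+o(1)}$ and $\alpha-1<\rho<\min(\alpha,3-\alpha)$.

**Remark 3.3.** The profile in (3.9) carries total work $\mathcal AU(t)$. If $\alpha<5/3$, then $H>\beta$, and Lemma 4.6 gives $\mathcal AU=(\tilde Q_H-z_*)^+$. Backlogs of order $b_R$ then account for the whole excess. We do not prove this identity for $\alpha\ge5/3$, and neither theorem depends on it.

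## 4. Proof of main theorems

Throughout, Condition 3.1 holds and $N=O(d_R)$, as is the case in both theorems. Hence
$$N=O(R^2),\qquad \sqrt{NR}/d_R=R^{-(2-\alpha)/2+o(1)},\qquad \mu^R/N\to\lambda\gamma .$$
Fix $T\ge2$. Constants $C$ do not depend on $R$, $n$ or time. For $c\ge0$, $0\le\eta<\lambda$ and $0<\ell\le\infty$, put
$$q_n^{c,\eta,\ell}(t)=\sup_{0\le x\le\ell}[J_n(t-x,t)+\eta O_n(t-x,t)-cx],\qquad m(c,\eta,\ell)=Eq^{c,\eta,\ell}(0).$$
For continuous nondecreasing $g$ with $g(0)=0$, put
$$\Phi(g)=E\sup_{x\ge0}[J(-x,0)-g(x)].$$

**Lemma 4.1.**

(a) *We have $m(c)=\infty$ for $c<\lambda$. On $(\lambda,\infty)$ the function $m$ is finite, continuous and strictly decreasing from $m_*$ to $0$. On $[\lambda,\infty]$ the law $\Pi_c$ is weakly continuous in $c$, and $\Pi_c(0,\infty)=\lambda\gamma/c$.*

(b) *We have $m(\lambda,\eta,\ell)\le C_\eta+2\sigma E\sqrt{a(0)\wedge\ell}$. Moreover, $m_*<\infty$ if and only if $\int x^{3/2}dF_1<\infty$, and then $m(\lambda,\eta,\infty)\to m_*$ as $\eta\downarrow0$.*

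(c) *Suppose that $g_1\le g_2$, $\liminf_{x\to\infty}g_2(x)/x>\lambda\gamma$ and $\Phi(g_1)=\Phi(g_2)<\infty$. Then $g_1=g_2$.*

*Proof.* Write $a=a(0)$.

(a) For $c<\lambda$ we have $m(c)\ge(\lambda-c)E(a\wedge\ell)$, which tends to infinity with $\ell$. For $c>\lambda$, comparison with an M/G/1 queue gives $m(c)\le\sigma^2/(2(c-\lambda))$.

Almost surely $J(-x,0)/x\to\lambda\gamma$ and $O(-x,0)/x\to1-\gamma$. So $q^{c,\eta,\infty}(0)$ is a finite convex, hence continuous, function of $(c,\eta)$ in a neighborhood of $[\lambda,\infty)\times[0,\lambda)$. It vanishes for $\eta=0$ and large $c$. The continuity assertions follow by monotone and dominated convergence, and strict monotonicity follows from (c). The formula for $\Pi_c(0,\infty)$ equates the input and output rates of the stationary queue.

(b) Looking backward from time $0$, we see an ON stretch of length $a$, an OFF stretch, and then i.i.d. pairs consisting of an ON-period and an OFF-period. Let $\zeta_i$ be the length of the OFF-period in the $i$th pair. Let $X_i$ and $X_i^*$ be the total and the largest partial increment of $M$ over the ON-period of that pair. Doob's inequality gives $E(X_i^*)^2\le4\sigma^2\mu_1$. Put $S_j=\sum_{i\le j}(X_i-(\lambda-\eta)\zeta_i)$ and $\delta=(\lambda-\eta)\mu_2/2$. By (2.3),
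$$q^{\lambda,\eta,\ell}(0)\le\sup_{x\le a\wedge\ell}M(-x,0)+\sup_{j\ge0}(S_j+j\delta)+\sum_{j\ge1}(X_j^*-(j-1)\delta)^+ .$$
The first term has mean at most $2\sigma E\sqrt{a\wedge\ell}$. The second is the maximum of a random walk with negative drift whose steps have square integrable positive parts, so it has finite mean [1, Theorem X.2.1]. The third has finite mean because $E(X_1^*)^2<\infty$.

Conversely, the central limit theorem gives $m_*\ge EM(-a,0)^+\ge C^{-1}E[\sqrt a;a\ge1]$. By (2.2), $E\sqrt a<\infty$ is equivalent to $\int x^{3/2}dF_1<\infty$. The last claim follows by dominated convergence.

(c) Suppose that $g_2-g_1\ge\epsilon>0$ on $[x_1,x_2]$, where $x_1<x_2$. For large $x_3>x_2$, there is positive probability that the source is ON throughout $[-x_2,-x_1]$ and that
$$J(-x,-x_3)\le g_2(x)-g_2(x_2)\quad\text{for all }x\ge x_3 .$$
Given $W$, arrivals in disjoint intervals are independent. So with positive probability we have in addition $J(-x_3,-x_2)=0$ and $J(-x_2,-x_1)>g_2(x_2)$. On this event the supremum for $g_2$ can be restricted to $[x_1,x_2]$, and the supremum for $g_1$ exceeds it by at least $\epsilon$. This contradicts $\Phi(g_1)=\Phi(g_2)$. $\Box$

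Let $M_n^*=\sup\{|M_n(s,t)|:-RT\le s\le t\le RT\}$. Doob's inequality, applied to $M_n$ and to $\sum_nM_n$, gives
$$E[(M_n^*)^2\mid W_n]\le CR,\qquad \sum_nJ_n(s,t)\le\lambda N(t-s)+o_P(d_R), \tag{4.1}$$
the latter uniformly in $-RT\le s\le t\le RT$.

**Lemma 4.2.** *Let $\psi\ge0$ and $g$ be Lipschitz with $\psi(0)=g(0)=0$, and let $0\le\eta<\lambda$. Suppose that either $\ell<\infty$ is fixed, or $\ell=RT$ and $g(x)=cx$ with $c\ge\lambda$. Put*
$$\xi_n(t)=\psi\Big(\sup_{0\le x\le\ell}[J_n(t-x,t)+\eta O_n(t-x,t)-g(x)]\Big).$$
*If $NE\xi(0)=O(d_R)$, then*
$$\sup_{0\le t\le RT}\Big|\sum_n\xi_n(t)-NE\xi(0)\Big|=o_P(d_R).$$

*Proof.* We may assume that $\psi$ is 1-Lipschitz, so that $0\le\xi_n(t)\le M_n^*+C$. Truncate $\xi_n$ at $\Gamma=\sqrt{NR}\log R$. By (4.1), with probability tending to one this changes no $\xi_n(t)$. It changes the mean of the sum by at most $CNR/\Gamma=o(d_R)$.

At a fixed time the truncated sum has variance at most $C\Gamma d_R$. By Bernstein's inequality it deviates from its mean by $\epsilon d_R$ with probability at most $2\exp(-d_R/(C_\epsilon\Gamma))$. Since $d_R/\Gamma$ grows like a power of $R$, we may take a union bound over the $O(R^3)$ points of a grid with mesh $1/N$.

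Finally, let $0\le t'-t\le1/N$. Matching each starting point in one window with the nearest point of the other gives
$$|\xi_n(t')-\xi_n(t)|\le J_n(t,t')+J_n(t-\ell,t'-\ell)+C/N .$$
By (4.1), the sum over $n$ is uniformly $o_P(d_R)$. $\Box$

### 4.1 Proof of Theorem 3.1

Here $N\asymp d_R$, so $R=o(N)$. The packet arrivals are a thinning of a Poisson process of rate $\lambda N$. For fixed $h>0$, Chebyshev's inequality and a union bound over $O(R)$ intervals of length $2h$ show that, with probability tending to one,
$$\text{no interval of length }h\text{ in }[0,RT]\text{ contains more than }3\lambda hN\text{ arrivals.} \tag{4.2}$$

We apply Lemma 4.2 with $\eta=0$ to a countable family. The function $\psi(x)$ is $x\wedge y$ or $(x-y)^+$ with rational $y\ge0$. Either $\ell$ is rational and $g$ belongs to a countable set of Lipschitz functions dense in $\{g\in C[0,\ell]:g(0)=0\}$, or $\ell=RT$ and $c>\lambda$ is rational.

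Fix a sequence $R\to\infty$. By the Skorohod representation and transfer theorems [11], we may realize the systems on one probability space so that, almost surely:

- $z^R\to z\equiv\tilde Q_H/\kappa$ uniformly on $[0,T]$;
- the errors in Lemma 4.2 for this family, and the error in (4.1), are $o(N)$;
- for each rational $h$, (4.2) holds for large $R$.

Fix such a sample point. The rest of the argument is deterministic. By density, the law of large numbers for rational $\ell$ holds for *every* continuous $g$ with $g(0)=0$.

For a nonnegative array $(x_n)_{n\le N}$ depending on $R$, define its escaping mass by
$$\mathcal E(x_n)=\lim_{y\to\infty}\limsup_R\frac1N\sum_n(x_n-y)^+ .$$
This quantity is monotone and subadditive. For any $t_R\in[0,RT]$, fixed $\ell$ and $c>\lambda$, the laws of large numbers give
$$\mathcal E(J_n(t_R-\ell,t_R))=0,\qquad \mathcal E(q_n^{c,0,RT}(t_R))=0. \tag{4.3}$$
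For $t\ge\ell$, let $q_n^{[\ell]}(t)$ be the supremum in (2.4) restricted to $s\ge t-\ell$.

**Lemma 4.3.** *There are $c_0>\lambda\gamma$ and $\ell_0<\infty$ such that, for large $R$,*
$$V(t)-V(s)\ge c_0(t-s-\ell_0),\qquad 0\le s\le t\le RT. \tag{4.4}$$
*Moreover, with $\ell$ running through the integers,*
$$\lim_{\ell\to\infty}\limsup_R\sup_{\ell\le t\le RT}\frac1N\#\{n:q_n(t)\ne q_n^{[\ell]}(t)\}=0. \tag{4.5}$$

*Proof.* Take $c_0\in(\lambda\gamma,\lambda)$. Since $m(c_0)=\infty$, there is an integer $\ell_0$ with $m(c_0,0,\ell_0)>\|z\|_T$. Suppose that $r\in[\ell_0,RT]$ minimizes $V(x)-c_0x$ over $[r-\ell_0,r]$. Then $q_n(r)\ge q_n^{c_0,0,\ell_0}(r)$ for all $n$, and summing over $n$ gives a contradiction for large $R$. Hence the minimum of $V(x)-c_0x$ over $[s,t]$ is attained at some $r\le s+\ell_0$. Thus $V(t)-c_0t\ge V(s)-c_0(s+\ell_0)$, which is (4.4).

If $q_n(t)\ne q_n^{[\ell]}(t)$, then $q_n(t-\ell)+J_n(t-\ell,t)>V(t)-V(t-\ell)$. For rational $c_1\in(\lambda\gamma,c_0)$ this implies
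$$q_n(t-\ell)+(J_n(t-\ell,t)-c_1\ell)^+>(c_0-c_1)\ell-c_0\ell_0 .$$
The average over $n$ of the left side is asymptotically at most $\|z\|_T+E(J(0,\ell)-c_1\ell)^+$. This is $o(\ell)$ by the ergodic theorem, so Markov's inequality gives (4.5). $\Box$

Call a sequence $t_R$, possibly defined only along a subsequence, *admissible* if $t_R\to\infty$ and $t_R/R\to t\in[0,T)$. For such a sequence put
$$V^R(s)=V(t_R+s)-V(t_R),\qquad B_y^R(s)=\frac1N\sum_n\big(q_n(t_R+s)\wedge y\big).$$

**Lemma 4.4.** *Every admissible sequence has a subsequence along which, with $y$ running through the integers,*
$$B\equiv\lim_{y\to\infty}\lim_RB_y^R(s)\in[0,z(t)]$$
*exists and does not depend on $s\in\mathbb R$, and one of the following holds.*

(i) *$B=0$, and $V^R(s)-V^R(r)\to\infty$ for all $r<s$.*

(ii) *$B>0$, and $V^R$ converges u.o.c. to a function $V^*$. The functions $g_s(x)=V^*(s)-V^*(s-x)$ satisfy $\Phi(g_s)=B$ for all $s$. The empirical law of the $q_n(t_R)$ converges to the law of $\sup_{x\ge0}[J(-x,0)-g_0(x)]$.*

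*Proof.* The total change of the backlogs over an interval is at most the work received plus the work served. Hence (4.1) gives
$$|B_y^R(s)-B_y^R(r)|\le2\lambda|s-r|+o(1).$$
Along a subsequence, $B_y^R\to B_y$ u.o.c. for every integer $y$. The increasing limit $B(s)=\lim_yB_y(s)$ is Lipschitz, and
$$\mathcal E(q_n(t_R+s))=z(t)-B(s).$$

Suppose that $B(s_0)>0$. Since $K(t_R+s)\ge NB_y^R(s)/y$, the derivative of $V^R$ is bounded near $s_0$, uniformly in large $R$. For $r<s$ near $s_0$ we thus have
$$|q_n(t_R+s)-q_n(t_R+r)|\le J_n(t_R+r,t_R+s)+C .$$
By (4.3), the two arrays have the same escaping mass, so $B(r)=B(s)$. The continuous function $B$ is therefore locally constant where it is positive, and so it is constant on $\mathbb R$.

Let $B=0$, and suppose that $V^R(s)-V^R(r)\le j$ along a subsequence. We may take $j$ to be an integer and $s-r$ to be rational. Then (2.4) gives $B_1(s)\ge E[(J(r,s)-j)^+\wedge1]>0$, a contradiction.

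Let $B>0$. The functions $V^R$ are locally uniformly Lipschitz, so a subsequence converges u.o.c. to some $V^*$. By (4.4), $g_s(x)\ge c_0(x-\ell_0)$. For integer $\ell$ and rational $y$,
$$\frac1N\sum_n\big(q_n^{[\ell]}(t_R+s)\wedge y\big)\to E\Big[y\wedge\sup_{x\le\ell}[J(-x,0)-g_s(x)]\Big].$$
Let $\ell\to\infty$, using (4.5). The resulting limits for all rational $y$ identify the limit of the empirical law. Letting $y\to\infty$ gives $B=\Phi(g_s)$. $\Box$

**Lemma 4.5.** *In case* (ii), *$V^*(s)=\chi(B)s$ and $m(\chi(B))=B$.*

*Proof.* Fix $h>0$. Put $D=\inf_s[V^*(s+h)-V^*(s)]$, and let $s_j$ be a minimizing sequence. Choose $j=j(R)\to\infty$ so slowly that $t_R+s_j$ is admissible, that $\sup_{|s-s_j|\le j}|V^R(s)-V^*(s)|\to0$, and that $B_j^R(s_j)\le B+o(1)$.

Apply Lemma 4.4 to $t_R+s_j$, and mark the resulting objects with a hat. Then $\hat B\le B$. The increments of the virtual time over $[0,h]$ converge to $D<\infty$, so case (ii) holds, and
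$$\hat V(s+h)-\hat V(s)\ge D\quad\text{for all }s,\ \text{with equality at }s=0.$$
It follows that $\hat g_h\le\hat g_0$. Since $\Phi(\hat g_h)=\Phi(\hat g_0)$, Lemma 4.1(c) gives $\hat g_h=\hat g_0$. Hence $\hat V(s)-sD/h$ is $h$-periodic on $(-\infty,h]$. At a point $s$ where this periodic function is smallest, $\hat g_s(x)\le xD/h$ for all $x\ge0$. Therefore
$$m(D/h)\le\Phi(\hat g_s)=\hat B\le B,$$
and so $D/h\ge\chi(B)$.

As $h$ was arbitrary, $g_s(x)\ge\chi(B)x$ for all $s$ and $x\ge 0$. Thus $B=\Phi(g_s)\le m(\chi(B))\le B$, and Lemma 4.1(c) gives $g_s(x)=\chi(B)x$. $\Box$

By the last two lemmas, every admissible sequence has a subsequence with a *local rate* $c\in[\lambda,\infty]$. This means that $V(t_R+1)-V(t_R)\to c$, that the empirical law of the $q_n(t_R)$ tends to $\Pi_c$, and that
$$\mathcal E(q_n(t_R))=z(t)-m(c)\ge0. \tag{4.6}$$
It remains to show that mass can escape only when $c=\lambda$.

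**Proof of Theorem 3.1.** Since $T$ is arbitrary, we may work on $[0,T-1]$. Let $t_R\le R(T-1)$ and $t_R/R\to t$ along a subsequence. For (3.3) it suffices to show that the empirical law at $t_R$ tends to $\Pi_{\chi(z(t))}$ along a further subsequence. This is clear if $z(t)=0$. Otherwise $t>0$, and we may assume that $t_R$ has a local rate $c$. By (4.6), $c\ge\chi(z(t))$.

Suppose that $c>\chi(z(t))$, and take $\chi(z(t))<c''<c'<c$. Then $m(c)<m(c')\le z(t)$. Choose $\delta\in(0,t)$ such that
$$z(t')-m(c')<z(t)-m(c)\quad\text{for all }t'\in[t-\delta,t]. \tag{4.7}$$
Let $s_R$ be the last $s\in[t_R-\delta R,t_R]$ with $V(s+1)-V(s)\le c'$, and let $s_R=t_R-\delta R$ if there is none. For $s\in[s_R,t_R]$ we have $V(t_R)-V(s)\ge c'(t_R-s-1)$. Hence (2.4) gives
$$q_n(t_R)\le c'+q_n^{c'',0,RT}(t_R)+\big(q_n(s_R)-(c'-c'')(t_R-s_R)\big)^+. \tag{4.8}$$
Along a subsequence, one of two cases occurs.

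In the first case, $V(s_R+1)-V(s_R)=c'$. We may assume that $s_R/R\to t'\in[t-\delta,t]$ and that $s_R$ has local rate $c'$. Then (4.3), (4.6) and (4.8) give $z(t)-m(c)\le z(t')-m(c')$, contrary to (4.7).

In the second case, $s_R=t_R-\delta R$. All local rates are at least $\lambda$. So for each small $\epsilon>0$ and large $R$ we have $V(s+1)-V(s)\ge\lambda-\epsilon$ throughout $[\sqrt R,R(T-1)]$. This implies
$$q_n(s_R)\le q_n^{\lambda+\epsilon,0,RT}(s_R)+3\epsilon RT .$$
Take $3\epsilon T<(c'-c'')\delta$. Then (4.3) and (4.8) give $\mathcal E(q_n(t_R))=0$, contrary to $m(c)<z(t)$. This proves (3.3).

For (3.4), put $c=\chi(z(t))$. Weak convergence gives $\liminf K(t_R)/N\ge\Pi_c(0,\infty)$. Since $V'\ge\lambda\gamma$, a source that is backlogged at $t_R$ either had backlog above $\lambda\gamma h$ at time $(t_R-h)^+$ or has received a packet since then. By (3.3) and (4.2),
$$\limsup K(t_R)/N\le\Pi_c(0,\infty)+3\lambda h .$$
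Let $h\downarrow0$ and use Lemma 4.1(a).

Finally,
$$\frac1N\sum_n(q_n(Rt)-y)^+=z^R(t)-\int(x\wedge y)\,\Xi^R(t)(dx).$$
By Dini's theorem, $\int(x\wedge y)\Pi_{\chi(w)}(dx)\uparrow w\wedge m_*$ uniformly for $w$ in compact sets. So (3.5) follows from (3.3). The criterion for $m_*<\infty$ is Lemma 4.1(b). $\Box$

### 4.2 Proof of Theorem 3.2

The following observation is used repeatedly. If $u,\phi\in\mathcal C$ and $u-\phi$ attains its maximum $w>0$ over $[0,T]$ at $t$, then
$$\Delta u(t,a)\ge\Delta\phi(t,a)+w\,I\{a>T\}. \tag{4.9}$$
Indeed, $u(t)-u(s)\ge\phi(t)-\phi(s)$ for all $s\le t$, and for $a>T$ both minima over $[t-a,t]$ are zero. Also, if $h$ is continuous and nondecreasing, vanishes at $0$, and is constant on $[T,\infty)$, then
$$\int h\,d\nu=\int_0^Ta^{-\beta}dh(a),\qquad \sum_nh(x_n)=\int_0^T\#\{n:x_n>a\}\,dh(a). \tag{4.10}$$

**Lemma 4.6.** *Each locally Lipschitz $f\in\mathcal C$ equals $\mathcal Au$ for some locally Lipschitz $u\in\mathcal C$. There is a unique continuous map $\Psi:\mathcal C\to\mathcal C$ with $\Psi\mathcal Au=u$ for all locally Lipschitz $u\in\mathcal C$, and*
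$$\|\Psi f_1-\Psi f_2\|_T\le T^\beta\|f_1-f_2\|_T .$$
*The functions $f$ and $\Psi f$ have the same zeros. If $f$ is locally Hölder of an order greater than $\beta$, then $\mathcal A\Psi f=f$.*

*Proof.* In this proof $T>0$ is arbitrary. By dominated convergence, $\mathcal Au\in\mathcal C$ for locally Lipschitz $u\in\mathcal C$. For $0\le\epsilon<T$, let $\mathcal A_\epsilon$ be $\mathcal A$ with the integral restricted to $a>\epsilon$. By (4.9),
$$\|(u-\phi)^+\|_T\le T^\beta\|(\mathcal A_\epsilon u-\mathcal A_\epsilon\phi)^+\|_T, \tag{4.11}$$
where for $\epsilon=0$ we require $u$ and $\phi$ to be locally Lipschitz.

For $\epsilon>0$, the equation $\mathcal A_\epsilon u=f$ on $[0,T]$ reads
$$u(t)=\epsilon^\beta\Big[f(t)+\int_\epsilon^T\min_{[t-a,t]}u\;\nu(da)\Big].$$
The right side is a contraction with constant $1-(\epsilon/T)^\beta$, so there is a solution $u_\epsilon$. The operator $\mathcal A_\epsilon$ commutes with shifts to the right. Comparing $u_\epsilon$ with its shifts in (4.11), we get $\operatorname{Lip}(u_\epsilon)\le T^\beta\operatorname{Lip}(f)$ on $[0,T]$. The Arzelà–Ascoli theorem and dominated convergence now give a Lipschitz solution of $\mathcal Au=f$ on $[0,T]$. By (4.11), the solutions for different $T$ agree. Since locally Lipschitz functions are dense in $\mathcal C$, (4.11) also gives the existence, uniqueness and Lipschitz bound of $\Psi$.

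The inequality $\mathcal Au(t)\ge t^{-\beta}u(t)$ yields $\Psi f(t)\le t^\beta f(t)$. Conversely, let $f(t)>0$. For small $\delta$, the function $\phi(s)=\delta(s-t+\delta)^+$ satisfies $\mathcal A\phi\le f$ on $[0,t]$. By (4.11) and approximation, $\Psi f(t)\ge\phi(t)>0$.

If $f$ is Hölder, the averages $f_j(t)=j\int_{t-1/j}^tf(s)\,ds$ are locally Lipschitz and have the same Hölder bound. By the shift argument, the functions $\Psi f_j$ are uniformly Hölder of the same order. When this order exceeds $\beta$, dominated convergence gives $\mathcal A\Psi f=f$. $\Box$

Next we count the sources that have been ON, or almost always ON, for a time of order $R$. Put $\varepsilon_R=(b_R/R)^{1/2}\to0$ and
$$\hat a_n(t)=\sup\{x\in[0,RT]:O_n(t-x,t)\le\varepsilon_Rx\}.$$
Define
$$G^R(a)=\inf_{0\le t\le RT}\frac{\#\{n:a_n(t)>Ra\}}{k_R},\qquad \hat G^R(a)=\sup_{0\le t\le RT}\frac{\#\{n:\hat a_n(t)>Ra\}}{k_R}.$$

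**Lemma 4.7.** *The function $(a^{-\beta}-G^R(a))^++(\hat G^R(a)-a^{-\beta})^+$ tends to zero in probability, both in $L^1(0,T)$ and uniformly on $[\delta,T]$ for each $\delta>0$.*

*Proof.* By (2.2), (3.1) and Chebyshev's inequality,
$$P\{O(0,x)\le(1-\gamma)x/2\}\le Cp(x),\qquad x>0. \tag{4.12}$$
We first show that, for fixed $a>0$,
$$\limsup_R P\{O(0,Ra)\le\varepsilon_RRT\}/p(R)\le a^{-\beta}. \tag{4.13}$$
Let $0<\delta<a/4$. The source is ON throughout $[\delta R,(a-2\delta)R]$ with probability $p((a-3\delta)R)$. Suppose instead that it is not, and that the event in (4.13) occurs. For large $R$, the first start $\tau$ of an ON-period after $\delta R$ then satisfies $\tau\le(a-\delta)R$. Hence
$$O(0,\delta R)\le\varepsilon_RRT\quad\text{and}\quad O(\tau,\tau+\delta R)\le\varepsilon_RRT .$$
These two events are independent by regeneration. The first has probability $O(p(R))$ by (4.12), and the second has probability $o(1)$ by the law of large numbers. Letting $\delta\downarrow0$ proves (4.13).

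Each interval $[t-Ra,t]$ with $0\le t\le RT$ lies inside one of a bounded number of deterministic intervals of length $R(a+\delta)$. It also contains one of a bounded number of deterministic intervals of length $R(a-\delta)$. Moreover, $\hat a_n(t)>Ra$ implies $O_n(t-Ra,t)\le\varepsilon_RRT$. The counts for these deterministic intervals are binomial, and $k_R\to\infty$. So (2.2) and (4.13) give the asserted convergence for each fixed $a$. By monotonicity it is uniform away from zero.

It remains to control the integral of $\hat G^R$ near zero. Put $x=Ra$. For $j\ge0$, let $I_j(t)$ be the last interval of the grid $2^{j-1}x\mathbb Z$ that is completed by time $t$. If $\hat a_n(t)>x$, then $O_n(t-x',t)\le\varepsilon_Rx'$ for some $j\ge0$ and some $x'\in(2^jx,2^{j+1}x]$. The OFF time in $I_j(t)$ is then at most $4\varepsilon_R|I_j(t)|$.

By (4.12) and Potter's bounds, the probability that this happens for some $j$ is at most $Cp(x)$ when $x\ge1$ and $R$ is large. For $x<1$ the same bound is trivial. The sequence $(I_j(t))_j$ depends on $t$ only through $\lfloor2t/x\rfloor$. Hence $k_R\hat G^R(a)$ is bounded by the maximum of at most $2T/a+1$ binomial variables $Y_i$, each with mean at most $CNp(Ra)$. Using $E\max_iY_i\le\log\sum_iEe^{Y_i}$, we obtain
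$$E\hat G^R(a)\le C\,\frac{p(Ra)}{p(R)}+\frac{\log(2T/a+1)}{k_R}.$$
Karamata's theorem now gives $\limsup_RE\int_0^\delta\hat G^R(a)\,da\le C\delta^{1-\beta}$. $\Box$

Condition 3.2 has two consequences. First,
$$k_R\sqrt R=o(d_R),\quad\text{that is,}\quad\sqrt R=o(b_R). \tag{4.14}$$
In case (a) this holds because $E\sqrt{a(0)}<\infty$ implies $p(R)\sqrt R\to0$. In case (b) it holds because $p(R)\sqrt R\le E\sqrt{a(0)\wedge R}$. Second, by Lemma 4.1(b),
$$\lim_{\ell\to\infty}\lim_R\frac N{d_R}m(\lambda,0,\ell)=z_*=\lim_{\eta\downarrow0}\limsup_R\frac N{d_R}m(\lambda,\eta,RT). \tag{4.15}$$
Put $f^R=(\tilde Z^R-z_*)^+$.

**Lemma 4.8.** *For each deterministic locally Lipschitz $\phi\in\mathcal C$,*
$$\|u^R-\phi\|_T\le T^\beta\|f^R-\mathcal A\phi\|_T+o_P(1).$$

*Proof.* Write $u=u^R$, extended by zero to negative times, and let $\Lambda$ be the Lipschitz constant of $\phi$ on $[0,T]$. The function $u$ is the reflection at zero of $Y(t)=(\lambda Rt-V(Rt))/b_R$. Thus $Y(t)-Y(s)\le u(t)-u(s)$ for $0\le s\le t$, with equality if $u>0$ on $(s,t]$. It follows that
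$$\max_{(t-a)^+\le s\le t}[Y(t)-Y(s)]=\Delta u(t,a).$$
By (2.3) and (2.4),
$$q_n(Rt)=\sup_{0\le s\le t}\big[M_n(Rs,Rt)-\lambda O_n(Rs,Rt)+b_R(Y(t)-Y(s))\big]. \tag{4.16}$$
Restricting $Rs$ to the current ON-period gives
$$q_n(Rt)\ge b_R\,\Delta u(t,a_n(Rt)/R)-M_n^*. \tag{4.17}$$
The estimates of Lemmas 4.2 and 4.7 are uniform in time, so we may use them at the random times chosen below.

*Upper bound on $u-\phi$.* Let $u-\phi$ attain its maximum $w$ over $[0,T]$ at $t$. Fix $\ell<\infty$ and $\delta\in(0,T)$. Since $b_R\to\infty$, we may assume that $w>\lambda\ell/b_R$. The function $Y$ increases at rate at most $\lambda R/b_R$, so $u>0$ on $[t-\ell/R,t]$. On this interval
$$Y(t)-Y(s)\ge\phi(t)-\phi(s)\ge-\Lambda\ell/R .$$
Therefore
$$q_n(Rt)\ge q_n^{\lambda,0,\ell}(Rt)-\Lambda\ell b_R/R. \tag{4.18}$$

Call source $n$ old if $a_n(Rt)>\delta R$. An old source is ON throughout one of a bounded number of deterministic intervals of length $\delta R/2$. By (4.1), the sum of $M_n^*$ over all sources with this last property has mean $O(k_R\sqrt R)$, which is $o(d_R)$ by (4.14).

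For the old sources we use (4.17) together with $q_n^{\lambda,0,\ell}(Rt)\le M_n^*$. For the others we use (4.18). Lemma 4.2 then gives
$$\tilde Z^R(t)\ge\frac N{d_R}m(\lambda,0,\ell)+\frac1{k_R}\sum_{n\text{ old}}\Delta u(t,a_n(Rt)/R)-o_P(1).$$
The function $\Delta\phi(t,\cdot)$ is nondecreasing and $\Lambda$-Lipschitz. By (4.9), (4.10) and Lemma 4.7, the middle term is at least
$$\mathcal A\phi(t)+wG^R(T)-\frac{\Lambda\delta^{1-\beta}}{1-\beta}-o_P(1).$$
Let $\ell\to\infty$ and $\delta\downarrow0$, and use (4.15). We obtain
$$wG^R(T)\le\|f^R-\mathcal A\phi\|_T+o_P(1).$$
Since $G^R(T)\ge T^{-\beta}-o_P(1)$ and $\|f^R\|_T$ is tight, $w$ satisfies the required bound.

*Upper bound on $\phi-u$.* Let $\phi-u$ attain its maximum $w>0$ over $[0,T]$ at $t$. Then
$$Y(t)-Y(s)\le\phi(t)-\phi(s)\le\Lambda(t-s),\qquad 0\le s\le t.$$
Put $h(a)=\min\{\Delta\phi(t,a),u(t)\}$. This function is nondecreasing and $\Lambda$-Lipschitz, it dominates $\Delta u(t,a)$, and
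$$0\le\int h\,d\nu\le\mathcal A\phi(t)-wT^{-\beta}. \tag{4.19}$$

Fix $\eta\in(0,\lambda)$, and let $R$ be so large that $\Lambda\varepsilon_R\le\eta$. If $R(t-s)\le\hat a_n(Rt)$, then $Y(t)-Y(s)\le h(\hat a_n(Rt)/R)$. Otherwise
$$b_R(Y(t)-Y(s))\le\Lambda\varepsilon_R^2R(t-s)\le\eta O_n(Rs,Rt).$$
Inserting these bounds in (4.16) gives
$$q_n(Rt)\le q_n^{\lambda,\eta,RT}(Rt)+b_Rh(\hat a_n(Rt)/R).$$
Sum over $n$, and apply Lemmas 4.2 and 4.7 with (4.10). Letting $\eta\downarrow0$ and using (4.15), we get
$$\tilde Z^R(t)\le z_*+\int h\,d\nu+o_P(1).$$
The integral is nonnegative, so $f^R(t)\le\int h\,d\nu+o_P(1)$. Now (4.19) gives the required bound on $w$. $\Box$

**Proof of Theorem 3.2.** Let $\bar f^R\in\mathcal C$ be the linear interpolation of $f^R$ on the grid with mesh $1/R$. By (3.2), $\|f^R-\bar f^R\|_T=o_P(1)$ and
$$(\tilde Z^R,\bar f^R)\Rightarrow(\tilde Q_H,(\tilde Q_H-z_*)^+).$$
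Fix $\epsilon>0$. By tightness and Lemma 4.6, there are finitely many locally Lipschitz $\phi_i\in\mathcal C$ such that, for large $R$,
$$P\big\{\min_i\|\bar f^R-\mathcal A\phi_i\|_T<\epsilon\big\}>1-\epsilon .$$
On this event, Lemmas 4.6 and 4.8 give, for the minimizing index $i$,
$$\|u^R-\Psi\bar f^R\|_T\le\|u^R-\phi_i\|_T+\|\phi_i-\Psi\bar f^R\|_T\le2T^\beta\epsilon+o_P(1).$$
The continuous mapping theorem yields (3.7). The statement about the zeros of $U$ is contained in Lemma 4.6.

Now assume (3.8). We use the Fuk–Nagaev inequality [15] in the following form. A sum $S_j$ of $j$ centered i.i.d. variables with finite fifth moment satisfies
$$P\{|S_j|>x\}\le Cjx^{-5}+2e^{-x^2/(Cj)}.$$
The variable $M_n^*$ is at most twice the maximal modulus of a centered compound Poisson process on $[0,2RT]$. Ottaviani's inequality and (4.14) therefore give, for large $R$,
$$P\{\max_nM_n^*>\epsilon b_R\}\le C_\epsilon N\big(Rb_R^{-5}+e^{-b_R^2/(C_\epsilon R)}\big).$$
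By (3.6), $N=O(R^2/b_R)$, so the first term is $O(R^3/b_R^6)=o(1)$. The second term tends to zero by (3.8), because $b_R^2/R\asymp1/(N\bar F_1(R))$ and $N=O(R^2)$. Hence $\max_nM_n^*=o_P(b_R)$.

Fix $\delta>0$. If $R(t-s)>\max\{\hat a_n(Rt),\delta R\}$ in (4.16), then
$$\lambda O_n(Rs,Rt)>\lambda\delta b_R/\varepsilon_R,$$
which exceeds $b_R\|u^R\|_T$ with probability tending to one. Since $u^R$ is tight in $C[0,T]$, we may let $\delta\downarrow0$. Together with (4.17), this gives, uniformly in $n$ and $t\le T$,
$$\Delta u^R\Big(t,\frac{a_n(Rt)}R\Big)-o_P(1)\le\frac{q_n(Rt)}{b_R}\le\Delta u^R\Big(t,\frac{\hat a_n(Rt)}R\Big)+o_P(1). \tag{4.20}$$
We have $\Delta u^R(t,a)\le u^R(t)$, with equality for $a>T$. Also $G^R(T)>0$ with probability tending to one. Hence
$$\big\|b_R^{-1}\max_nq_n(R\,\cdot)-u^R\big\|_T=o_P(1),$$
which proves the first part of (3.9).

For the second part, extend $\psi$ by zero and suppose that it vanishes on $(-\infty,2\epsilon_0]$. For $0<\epsilon\le\epsilon_0$, put $h_\pm(a)=\psi(\Delta u^R(t,a)\pm\epsilon)$. By tightness we can choose $\delta>0$, independent of $\epsilon$, so that with probability as close to one as desired both functions vanish on $[0,\delta]$ for all $t\le T$. By (4.10), (4.20) and Lemma 4.7, on this event
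$$\int h_-\,d\nu-o_P(1)\le\frac1{k_R}\sum_n\psi\Big(\frac{q_n(Rt)}{b_R}\Big)\le\int h_+\,d\nu+o_P(1),$$
uniformly in $t\le T$. Both integrals are within $\epsilon\operatorname{Lip}(\psi)\delta^{-\beta}$ of $\int\psi(\Delta u^R(t,a))\,\nu(da)$. Let $\epsilon\downarrow0$. The map $u\mapsto\int\psi(\Delta u(\cdot,a))\,\nu(da)$ is continuous on $\mathcal C$, so (3.7) completes the proof. $\Box$
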